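# The Optimal Error of Updatable Differentially Private Near Neighbor Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Andoni, Indyk, Mahabadi and Narayanan gave a differentially private data structure that counts the points within distance $r$ of a query in high-dimensional Euclidean space, where points up to distance $cr$ may also be counted. On $n$ points its additive error is $n^{\rho+o(1)}$ with $\rho=4c^2/(c^2+1)^2$. They asked whether a tradeoff between $c$ and $\rho$ is necessary.

We determine the tradeoff exactly in three models: releases that support exact insertions or deletions, pan-private algorithms for streams with insertions and deletions, and robust shuffle protocols. For constant $\epsilon$, $\delta=n^{-2}$, and every $c>1$, the optimal exponent is $1/c^2$ if a $1+o(1)$ multiplicative error is allowed, and $\frac4\pi\arctan\frac1c$ if it is not. For insertion-only pan-private algorithms with multiplicative error, the exponent is $\Theta(1/c^2)$.

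The lower bounds hold in dimension $O(\log n)$, with no limit on time or space. The upper bounds come from a linear sketch with $\tilde O(n^2d)$ time per operation. Some restriction on the model is needed, since known static mechanisms achieve a small multiplicative error and polylogarithmic additive error in dimension $O(\log n)$.

## 1 Introduction

A basic task in differential privacy [DMNS06] is to publish a summary of a dataset from which one can estimate how many records resemble a given query. Let $X\subset\mathbb R^d$ be a multiset of at most $n$ points, and let $N_r(q)$ be the number of its points within $\ell_p$ distance $r$ of $q$. Purely additive estimates of $N_r(q)$ need error polynomial in $n$, already in the Euclidean plane [MN12]. The *$(c,r)$-near neighbor counting problem* therefore accepts any value between $N_r(q)$ and $N_{cr}(q)$. Huang and Yi [HY21] solved it with error polylogarithmic in $n$ but exponential in $d$.

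Andoni, Indyk, Mahabadi and Narayanan [AIMN23] removed the dependence on $d$ in $\ell_2$. Their multiplicative error is $1+o(1)$, and their additive error is $n^{\rho+o(1)}$ with $\rho=4c^2/(c^2+1)^2$. They proved a polynomial lower bound for $\ell_\infty$ with $c<3$, and left open whether the Euclidean problem needs polynomial error for every constant $c$.

The answer depends on what the data structure must support. A curator who sees all the data and publishes once can use the relative-error mechanism of [GGK+25]. On $\{0,1\}^{O(\log n)}$, for example, it has a small multiplicative error and polylogarithmic additive error. That mechanism reads the raw data many times. The structure of [AIMN23] is instead computed from a noisy histogram, which can be updated without access to earlier points and assembled by parties who never pool their data. We find the exact cost of these properties.

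**Our contribution.** We consider four models, defined in Section 2.

- **(M1) Updatable releases.** A point can be inserted into the private output, or deleted from it, and the result is distributed as if it had been rebuilt. This covers every private release of a sum of per-point contributions plus data-independent noise, with arbitrary post-processing. In particular it covers [AIMN23].
- **(M2) Fully dynamic pan-private algorithms.** The algorithm processes insertions and deletions, and its memory is private. The memory may depend arbitrarily on the history.
- **(M3) Robust shuffle protocols.** Each user sends any number of anonymous messages, and privacy survives if half of the users drop out.
- **(M4) Insertion-only pan-private algorithms.**

Throughout, $1\le p\le2$ and $c>1$ are constants. Write $\Delta=\epsilon^{-1}\sqrt{\log(2/\delta)\log(2/\gamma)}$, where $\gamma$ is the failure probability.

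**Theorem 1.1.** *For every $\eta>0$ there is $\beta>0$ such that the following holds for large $n$, all $d$ and $r$, all $\epsilon,\delta\in(0,1)$, and all $\gamma\in[2^{-n},1/2]$. In each of (M1)–(M4) there is a data structure with these properties.*

1. *(Privacy) It is $(\epsilon,\delta)$-private.*
2. *(Accuracy) For each dataset of at most $n$ points and each fixed query $q$, with probability at least $1-\gamma$,*
$$(1-n^{-\beta})N_r(q)-n^{1/c^p+\eta}\Delta\ \le\ \mathrm{ans}(q)\ \le\ N_{cr}(q)+n^{1/c^p+\eta}\Delta .$$
3. *(Runtime) Processing one point or one query takes $\tilde O(n^2d)$ real arithmetic and sampling operations.*

Call a data structure *$(\Lambda,E)$-accurate* if, for each dataset of at most $n$ points and each $q$, with probability at least $2/3$,
$$N_r(q)/\Lambda-E\ \le\ \mathrm{ans}(q)\ \le\ \Lambda N_{cr}(q)+E.$$
Our main result is that the exponent in Theorem 1.1 is optimal, even if a small polynomial multiplicative error is allowed.

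**Theorem 1.2.** *Let $\epsilon$ be constant and $\delta=o(1/n)$. For every $\eta>0$ there are $\beta>0$ and $d=O(\log n)$ such that, for large $n$, no $(\epsilon,\delta)$-private data structure for $\ell_p^d$ in (M1), (M2) or (M3) is $(n^\beta,n^{1/c^p-\eta})$-accurate.*

For $c=2$ in Euclidean space, the exponent $0.64$ of [AIMN23] thus improves to $0.25$, and it cannot be improved further in these models. The value $1/c^p$ is also the optimal exponent of locality-sensitive hashing [AI06, OWZ14], although Theorem 1.2 assumes nothing about hashing.

We also determine the optimal error when no multiplicative error is allowed, as a function of the size of the answer. For $C>1$ and $0\le\theta\le1$, define
$$\rho_C(\theta)=\frac2\pi\,\inf_{u>0}\Big(\theta\arctan\frac1{Cu}+\arctan u\Big).\tag{1}$$

**Theorem 1.3.** *Fix $\theta\in(c^{-p},1]$ and $\eta>0$, and let $\rho=\rho_{c^p}(\theta)$. Require accuracy only for queries with $N_{cr}(q)\le n^\theta$.*

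1. *With the privacy and runtime of Theorem 1.1, one can guarantee $N_r(q)-n^{\rho+\eta}\Delta\le\mathrm{ans}(q)\le N_{cr}(q)+n^{\rho+\eta}\Delta$ with probability at least $1-\gamma$.*
2. *For constant $\epsilon$, $\delta=o(1/n)$, some $d=O(\log n)$ and large $n$, no $(\epsilon,\delta)$-private data structure in (M1), (M2) or (M3) is $(1,n^{\rho-\eta})$-accurate.*

*For $\theta=1$ all queries are covered, and $\rho=\frac4\pi\arctan(c^{-p/2})$.*

In Euclidean space, forbidding multiplicative error therefore raises the exponent from $1/c^2$ to $\Theta(1/c)$.

In (M2), $n$ bounds the size of the dataset at query time. Our hard streams hold $\mathrm{poly}(n)$ points before their deletions. If there are never more than $n$ points, and even with no deletions, the tradeoff persists up to a constant in the exponent.

**Theorem 1.4.** *Let $\epsilon$ be constant, $\delta=o(1/n)$ and $d=\lceil9\ln n\rceil$. For large $n$, no $(\epsilon,\delta)$-private algorithm for $\ell_p^d$ in (M4) is $(n^{1/(200c^p)},n^{1/(25c^p)})$-accurate.*

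Our algorithm is slower than that of [AIMN23], and it satisfies only approximate differential privacy. We do not know whether the optimal error is compatible with near-linear preprocessing, and we do not determine the exact exponent in (M4).

**Overview of the techniques.** Both directions reduce to one extremal problem for analytic functions.

Write $s=\|x-q\|_p^p/r^p$. Random Fourier features estimate $\sum_x e^{-ts}$ for every $t>0$. By combining these estimates with signed weights, we can estimate $\sum_x f(s)$ whenever $f$ is a Laplace transform. The privacy noise is then governed by the size of $f$ on the complex right half-plane. We want $f$ close to $1$ on $[0,1]$ and close to $0$ on $[c^p,\infty)$, so $f'$ must be tiny on both intervals and large somewhere between them. The best tradeoff is given by the harmonic measure of the half-plane slit along the two intervals. This is formula (1), and we attain it with a power of a rational function.

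For the lower bound, we place points at chosen noise levels around a random query in the Boolean cube. In each model, the effect of one point on any test is, up to $\delta$, a bounded analytic function of its noise level. This holds however nonlinear the algorithm is. We change the noise levels one point at a time, choosing each change greedily against the algorithm, and apply the same harmonic measure estimate.

### 1.1 Related work

Aumüller, Boninsegna and Silvestri [ABS25] simplified the structure of [AIMN23] and gave a slower variant with smaller error. These are also noisy histograms, so Theorem 1.2 applies to them. Random Fourier features [RR07] were used for private kernel density estimation in [WNM23], and [BLM+24] obtained further private kernels from sums of exponentials. Our sketch is of this standard kind. The new part of the algorithm is the choice of weights.

Pan-privacy was introduced in [DNP+10], and we use the version of [AJM20]. For the shuffle model and its robust form see [CSU+19, BCJM21]. Robustness matters, because without it the shuffle model can simulate the central model [BEGI25].

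Our lower bounds build on the hybrid argument of Cheu and Ullman [CU21], including their use of a stream prefix that is independent of the hidden parameter. Related factorization bounds for the local model appear in [ENU20]. The principle that deletions force sketch-like behavior is familiar from [LNW14]. The Fourier expansion of noise stability underlies the hashing lower bound of [OWZ14]. Extremal problems for bounded analytic functions give sharp exponents in population recovery [PSW17], and discretizing a Green potential is a classical method in rational approximation [ST97].

## 2 Preliminaries

**Differential privacy.** Two distributions are *$(\epsilon,\delta)$-close* if each gives every event probability at most $e^\epsilon$ times that under the other, plus $\delta$. A mechanism is $(\epsilon,\delta)$-private if replacing one point gives $(\epsilon,\delta)$-close outputs. Privacy under adding or removing a point implies this with parameters $(2\epsilon,(1+e^\epsilon)\delta)$, so our lower bounds cover both conventions. Public randomness always counts as part of the output or state.

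**The models.** In each model, queries are answered from the output by an arbitrary randomized procedure.

In (M1), the output is $\mathcal M(X)$ for a private mechanism $\mathcal M$ on finite multisets. At least one of two procedures exists. The first maps $(\mathcal M(X),x)$ to a sample of $\mathcal M(X+x)$. The second maps $(\mathcal M(X+x),x)$ to a sample of $\mathcal M(X)$.

In (M2), an online algorithm reads insertions and deletions of present points, and publishes an output at the end. Its state at any one time, together with its output, is private with respect to replacing one inserted point (and its deletion, if any). Accuracy is required when the final dataset has at most $n$ points. Model (M4) is the same with at most $n$ insertions and no deletions. The lower bounds use only the privacy of the state immediately after the replaced insertion.

In (M3), each of $n$ users independently maps their point to a multiset of messages, and the output is the union. The union over any set of at least $n/2$ users must be private.

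**Harmonic measure.** Fix $C>1$. Let $\mathbb H=\{\operatorname{Re}z>0\}$, $I_1=(0,1]$, $I_2=[C,\infty)$, and $\Omega_C=\mathbb H\setminus(I_1\cup I_2)$. The function
$$u(z)=\sqrt{(z^2-1)/(C^2-z^2)}$$
maps $\Omega_C$ conformally onto $\mathbb H$, and maps $(1,C)$ onto $(0,\infty)$. The slit $I_1$ corresponds to the part of the imaginary axis with $|u|<1/C$, and $I_2$ to the part with $|u|>1$. Hence the harmonic measures of the slits, seen from $z$, are
$$h_1(z)=1-\tfrac2\pi\operatorname{Re}\arctan(Cu),\qquad h_2(z)=\tfrac2\pi\operatorname{Re}\arctan u .$$
Put
$$W_\theta=\theta h_1+h_2=\theta+\tfrac2\pi\big(\operatorname{Re}\arctan u-\theta\operatorname{Re}\arctan(Cu)\big).\tag{2}$$
Then $\rho_C(\theta)=\inf_{1<y<C}W_\theta(y)$.

**Proposition 2.1.** *If $\theta\le1/C$, then $W_\theta(y)>\theta$ for all $y\in(1,C)$. If $1/C<\theta\le1$, the infimum is attained and $\rho_C(\theta)<\theta$. Moreover, $\rho_C(1)=\frac4\pi\arctan(C^{-1/2})$, and $\rho_C(\theta)$ is continuous in $C$.*

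*Proof.* For real $u>0$, the derivative of (2) in $u$ has the sign of $(1-\theta C)+u^2(C^2-\theta C)$, and (2) tends to $\theta$ as $u\to0$. This proves the first two claims. For $\theta=1$ the minimizer is $u=C^{-1/2}$. Finally, $\arctan(1/(Cu))$ is $\frac12$-Lipschitz in $\ln C$, uniformly in $u$. ∎

For $y\in(1,C)$, let $\mu_1^y$ and $\mu_2^y$ be harmonic measure from $y$, restricted to $I_1$ and $I_2$ and normalized to probability measures.

**Lemma 2.2 (Two-constants inequality).** *If $F$ is entire and $|F|\le K$ on $\mathbb H$, then*
$$|F(y)|\le K^{1-h_1(y)-h_2(y)}\Big(\int|F|\,d\mu_1^y\Big)^{h_1(y)}\Big(\int|F|\,d\mu_2^y\Big)^{h_2(y)} .$$

*Proof.* The function $\log|F|$ is subharmonic and bounded above on $\Omega_C$. So $\log|F(y)|$ is at most its boundary average under harmonic measure [Ran95, §4.3]. Apply Jensen's inequality on each slit. ∎

## 3 Upper Bound

### 3.1 Setup

The following lemma supplies the weights. It is proved in Appendix A.

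**Lemma 3.1.** *Fix $C>1$, $\theta\in(1/C,1]$ and $\eta>0$, and let $\rho=\rho_C(\theta)$. There is $\lambda>0$ such that, for large $n$, there is a function $w:(0,\infty)\to\mathbb R$ with $|w|\le n^{\rho+\eta}$ for which*
$$f(s)=\int_0^\infty w(t)\,e^{-ts}\,\lambda e^{-\lambda t}\,dt$$
*is non-increasing on $[0,\infty)$, takes values in $[0,1]$, and satisfies*
$$f(1)\ge1-n^{\rho-\theta+\eta},\qquad f(C)\le n^{\rho-1+\eta}.$$
*The function $w$ can be evaluated with $\mathrm{polylog}(n)$ operations.*

We apply it with $C=c^p$, and set $\sigma=8\sqrt{\ln(2/\delta)}/\epsilon$.

### 3.2 Algorithm

**Data structure.**

1. For $j=1,\dots,n^2$, draw $t_j$ from the exponential distribution of rate $\lambda$. Draw $\omega_j\in\mathbb R^d$ with independent symmetric $p$-stable coordinates, scaled so that $\mathbb E[\cos\langle\omega_j,z\rangle\mid t_j]=\exp(-t_j\|z\|_p^p/r^p)$. These values are public.
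2. Define the unit vector $\Phi(x)=\frac1n\big(\cos\langle\omega_j,x\rangle,\sin\langle\omega_j,x\rangle\big)_{j\le n^2}$.
3. Initialize $S\sim\mathcal N(0,\sigma^2I)$. Add $\Phi(x)$ to $S$ when $x$ is inserted, and subtract it when $x$ is deleted.

**Answering a query.** Let $\Psi(q)$ be $\Phi(q)$ with its $j$th pair of coordinates multiplied by $w(t_j)$. Return $\langle S,\Psi(q)\rangle$.

### 3.3 Analysis

**Privacy.** Replacing, adding or removing a point changes $\sum_x\Phi(x)$ by at most $2$ in $\ell_2$ norm. So $S$ is $(\epsilon,\delta)$-private by the Gaussian mechanism [DR14, Theorem A.1], and it is an updatable release.

For (M2) and (M4), add a second independent $\mathcal N(0,\sigma^2I)$ vector before publishing. The state at a given time and the output are then equivalent to two independently noised sums, one over earlier updates and one over later updates. Their joint sensitivity is at most $2\sqrt2$, which our $\sigma$ covers. Appendix C treats (M3).

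**Accuracy.**

**Lemma 3.2.** *With probability at least $1-\gamma$,*
$$(1-n^{\rho-\theta+\eta})N_r(q)-O(n^{\rho+\eta}\Delta)\ \le\ \mathrm{ans}(q)\ \le\ N_{cr}(q)+O(n^{\rho+\eta}\Delta).$$

*Proof.* Without noise, the answer is the average of the $n^2$ independent variables $w(t_j)\sum_{x\in X}\cos\langle\omega_j,x-q\rangle$. Each is bounded by $n\cdot n^{\rho+\eta}$ and has mean $\sum_{x\in X}f(\|x-q\|_p^p/r^p)$. This mean lies between $f(1)N_r(q)$ and $N_{cr}(q)+nf(C)$.

By Hoeffding's inequality, the average is within $O(n^{\rho+\eta}\sqrt{\log(2/\gamma)})$ of its mean with probability $1-\gamma/2$. Given the features, the noise in the answer is Gaussian with standard deviation at most $\sqrt2\sigma\|\Psi(q)\|_2\le\sqrt2\sigma n^{\rho+\eta}$. A Gaussian tail bound finishes the proof. ∎

**Runtime.** Each operation computes $n^2$ inner products in $\mathbb R^d$. A query also evaluates $w$ at $n^2$ points.

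### 3.4 Parameter settings

For Theorem 1.1, take $\theta=\min\{1,c^{-p}+\eta\}$ and $\beta=(\theta-\rho)/2$, which is positive by Proposition 2.1. Apply Lemma 3.2 with $\beta$ in place of $\eta$. The multiplicative loss is $n^{-\beta}$, and the additive error is $O(n^{\theta-\beta}\Delta)\le n^{1/c^p+\eta}\Delta$.

For Theorem 1.3(1), apply Lemma 3.2 with $\eta/2$. Since $N_r(q)\le n^\theta$, the multiplicative loss contributes at most $n^{\rho+\eta/2}$.

## 4 Lower Bound

All queries and data points lie in $\{0,1\}^d$, apart from one dummy point in (M3). On the cube, $\|x-v\|_p^p$ is the Hamming distance. We are free to choose $r$, since the cube can be rescaled.

### 4.1 Setup

Fix $\tau>0$. For $s>0$, let $T_s(v)$ be the distribution obtained by flipping each bit of $v$ independently with probability $(1-e^{-\tau s})/2$. We call $s$ a *label*.

Suppose $0<y_1<y_2$ are constants with $y_2/y_1>c^p$. We can then choose $\tau$, $d=O(\log n)$ and $r$ with the following property:

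> **(G)** Except with probability $n^{-2}$, a point with label at most $y_1$ is within distance $r$ of $v$, and a point with label at least $y_2$ is farther than $cr$ from $v$.

Indeed, for a small constant $\tau$ the two flip probabilities have ratio greater than $c^p$, and Hoeffding's inequality applies.

**The experiment.** There are $m$ slots, a number $b\in(0,1]$, and a probability measure $\mu$ on $(0,\infty)$. The *null law* of a label is a special symbol $\bot$ with probability $1-b$, and a sample of $\mu$ otherwise.

Draw $v$ from the uniform distribution $U$ on the cube. Independently, draw independent labels $s_1,\dots,s_m$, whose laws need not be null. Slot $i$ receives a point $x_i\sim T_{s_i}(v)$ if $s_i\ne\bot$. Otherwise it receives a *filler* point, drawn from
$$J_v=\frac1{1-b}\Big(U-b\int T_s(v)\,d\mu(s)\Big).$$
When $b<1$, we choose $b$ small enough that $J_v$ is nonnegative. The point in a slot with a null label is then uniform and independent of $v$.

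The models use these parameters.

- In (M1) and (M3), $b=1$ and $m=\lfloor n/2\rfloor$. In (M3), the remaining users hold a fixed dummy point farther than $cr$ from the whole cube.
- In (M2), $b=2^{-d}$ and $m=2^d\lfloor n/2\rfloor$. The points are inserted in order, and then all fillers are deleted.
- In (M4), $m=n$, the fillers remain, and $b$ is chosen in Section 4.4.

Let $A=\mathrm{ans}(v)$ and $n_0=bm$. Every label law below gives $\bot$ probability $1-b$. So the final dataset has at most $n$ points with probability $1-o(1)$.

### 4.2 The effect of one point

**Lemma 4.1.** *Suppose the labels before slot $i$ are null, and those after it have arbitrary laws. Let $\varphi\in[0,1]$ be a function of $A$ and of the labels other than $s_i$. Then there is an entire function $F$, real on $\mathbb R$ and bounded by $e^\epsilon$ on $\mathbb H$, such that*
$$\big|\mathbb E[\varphi\mid s_i=s]-F(s)\big|\le\delta\qquad\text{for all }s>0.$$

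*Proof.* We first run the experiment through an intermediate variable $Y$ with two properties.

(a) Given $(v,s_i,x_i)$, the law of $Y$ is a distribution $Q_{x_i}$ that depends only on $x_i$. Any two of the $Q_x$ are $(\epsilon,\delta)$-close.

(b) The answer and the other labels can be generated from $(v,Y)$ and fresh randomness.

In (M1) with insertions, take $Y=\mathcal M(\{x_i\})$. Then sample the other labels and points, and insert the points.

In (M1) with deletions, let $V$ contain $n$ copies of every point of the cube, and take $Y=\mathcal M(V+x_i)$. Then sample the other labels and points, and delete all of $V$ except those points.

In (M3), let $Y$ be the union of the messages of user $i$ and the dummy users. Robustness gives (a), and the other messages can be added afterwards.

In (M2) and (M4), let $Y$ consist of $x_1,\dots,x_{i-1}$ and the state after inserting $x_i$. The earlier points are uniform and independent of $v$, and privacy holds for each fixed prefix, so (a) holds. For (b), sample the earlier labels from their conditional law given $v$ and the earlier points. Then sample the later slots and continue the stream. Since $s_i\neq\bot$, the point $x_i$ is never deleted, so the continuation does not need it.

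By (b), the conditional mean of $\varphi$ is a function $g_Y(v)\in[0,1]$. Fix a point $x_0$ and let $Q=Q_{x_0}$. By (a), the measure $\min(Q_x,e^\epsilon Q)$ has mass at least $1-\delta$. Let $k_Y(x)\in[0,e^\epsilon]$ be its density with respect to $Q$. Then $\mathbb E[\varphi\mid s_i=s]$ is within $\delta$ of
$$F(s)=\mathbb E_{Y\sim Q}\,\mathbb E_{v}\,\mathbb E_{x\sim T_s(v)}\big[g_Y(v)k_Y(x)\big]=\sum_{R\subseteq[d]}e^{-\tau|R|s}\;\mathbb E_{Y\sim Q}\big[\widehat g_Y(R)\,\widehat k_Y(R)\big],$$
where the hats denote Fourier coefficients on the cube. By Cauchy–Schwarz and Parseval, the coefficients of the exponentials have absolute sum at most $e^\epsilon$. ∎

### 4.3 Hiding near neighbors

The next lemma adds many points with a given label without raising the answer.

**Lemma 4.2.** *Fix $C>1$ and $y\in(1,C)$. Let $k=0$ or $1\le k\le n_0/2$, and put*
$$\mu=\frac k{n_0}\mu_1^y+\Big(1-\frac k{n_0}\Big)\mu_2^y,\qquad \Gamma=\max(k,1)^{h_1(y)}\,n_0^{h_2(y)} .$$
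*Suppose $a=o(\Gamma)$. For every threshold $t$, there are label laws for the $m$ slots such that:*

1. *each gives $\bot$ probability $1-b$, and gives $y$ probability at least $a/m$;*
2. *under these laws, $\mathbb P[A>t]$ exceeds its value under the null laws by at most $o(1)$.*

*Proof.* Replace the null laws one at a time, for $i=m,m-1,\dots,1$. At step $i$, apply Lemma 4.1 to the indicator of $A>t$. Let
$$f=F-\int F\,d\mu,\qquad D=n_0\int|f|\,d\mu .$$
Then $|f|\le2e^\epsilon$ on $\mathbb H$ and $\int|f|\,d\mu_2^y\le2D/n_0$. If $k\ge1$, also $\int|f|\,d\mu_1^y\le D/k$. If $k=0$, bound this last integral by $2e^\epsilon$. In both cases Lemma 2.2 gives
$$|f(y)|\le2e^\epsilon\max(1,D)/\Gamma .$$

Since $f$ has mean zero under $\mu$, there is a label $s^*$ with $f(s^*)\le-D/(2n_0)$. Give slot $i$ the label $y$ with probability $a/m$, the label $s^*$ with probability $b-a/m$, and $\bot$ otherwise. As $\Gamma\le n_0$, we have $b-a/m\ge b/2$. The resulting increase in $\mathbb P[A>t]$ is at most
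$$\frac am f(y)+\Big(b-\frac am\Big)f(s^*)+2b\delta\ \le\ \frac1m\Big(\frac{2e^\epsilon a}\Gamma\max(1,D)-\frac D4+2n_0\delta\Big).$$
Once $2e^\epsilon a/\Gamma\le1/4$, this is at most $(2e^\epsilon a/\Gamma+2n_0\delta)/m$, whatever the value of $D$. Summing over the $m$ steps gives $o(1)$. ∎

### 4.4 Parameter settings and finishing the proofs

*Proof of Theorem 1.2.* Choose $\theta>0$ with $c^{-p}-\eta<\theta<c^{-p}$. Then choose $C>c^p$ with $\theta C<1$, and $y\in(1,C/c^p)$. Arrange (G) with $y_1=y$ and $y_2=C$. By Proposition 2.1,
$$\beta=(W_\theta(y)-\theta)/5>0 .$$
Take $k=n^\theta$ and $a=n^{\theta+3\beta}$. Since $n_0=\lfloor n/2\rfloor$, we have $\Gamma=\Theta(n^{\theta+5\beta})$. So Lemma 4.2 applies, and we use the threshold $t=3n^{\theta+\beta}$.

Suppose the data structure is $(n^\beta,n^\theta)$-accurate. Under the null laws, the expected number of labels in $I_1$ is $k$. By (G) and a Chernoff bound, $N_{cr}(v)\le2k$ with probability $1-o(1)$. Hence $\mathbb P[A>t]\le1/3+o(1)$.

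Under the modified laws, $N_r(v)\ge a/2$ with probability $1-o(1)$. Since $n^{-\beta}a/2-n^\theta>t$, we get $\mathbb P[A>t]\ge2/3-o(1)$. This contradicts Lemma 4.2. ∎

*Proof of Theorem 1.4.* Take
$$C=75c^p,\quad y=10,\quad \tau=3/C,\quad k=0,\quad b=e^{-d/20},\quad r^p=d/(4c^p).$$
The measure $\mu$ is supported on labels $s\ge C$. For these labels, every point has probability at most $2^{-d}(1+e^{-3})^d\le2^{-d}/b$ under $T_s(v)$. Thus $J_v$ is nonnegative.

We have $n_0=bn=\Omega(n^{0.55})$ and
$$h_2(y)=\frac2\pi\arcsin\sqrt{\frac{y^2-1}{C^2-1}}\ \ge\ \frac{2\sqrt{99}}{75\pi c^p}\ >\ \frac{0.084}{c^p}.$$
So $\Gamma=\Omega(n^{0.046/c^p})$, and Lemma 4.2 applies with $a=n^{1/(22c^p)}$. Use the threshold $t=n^{1/(25c^p)}$.

Under the null laws, all $n$ points are uniform and independent of $v$. Each is within Hamming distance $d/4=(cr)^p$ of $v$ with probability at most $e^{-d/8}\le n^{-9/8}$. Hence $N_{cr}(v)=0$ with probability $1-o(1)$, and accuracy gives $\mathbb P[A>t]\le1/3+o(1)$.

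A point with label $y$ has flip probability at most $\tau y/2=1/(5c^p)$, so it is within distance $r$ of $v$ with probability $1-o(1)$. Under the modified laws, $N_r(v)\ge a/2$ with probability $1-o(1)$. Since $\frac1{22}-\frac1{200}>\frac1{25}$, accuracy gives $\mathbb P[A>t]\ge2/3-o(1)$, a contradiction. ∎

Theorem 1.3(2) is proved in Appendix B.

## A Omitted Proofs from Section 3

### A.1 A Green potential

Extend $W_\theta$ to $\mathbb H$ by giving it the value $\theta$ on $I_1$ and $1$ on $I_2$. Let $\mathcal G(z,s)=\log\big|\frac{z+s}{z-s}\big|\ge0$ be the Green function of $\mathbb H$ with pole at $s>0$.

**Lemma A.1.** *If $1/C<\theta\le1$, there is a positive, locally finite measure $\nu$ on $I_1\cup I_2$ such that $W_\theta(z)=\int\mathcal G(z,s)\,d\nu(s)$ for all $z\in\mathbb H$.*

*Proof.* The function $W_\theta$ is continuous on $\mathbb H$, takes values in $[0,1]$, and is harmonic off the slits. We show that every point of the slits is a local maximum. This is clear on $I_2$.

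Near a point of $I_1$, we have $|u|<1/C$, and $x=2\operatorname{Re}u/(1-|u|^2)$ is small and nonnegative. In this range,
$$\operatorname{Re}\arctan u=\tfrac12\arctan x,\qquad \operatorname{Re}\arctan(Cu)=\tfrac12\arctan\frac{2C\operatorname{Re}u}{1-C^2|u|^2}\ge\tfrac12\arctan(Cx).$$
Since $\theta C>1$, we have $\theta\arctan(Cx)\ge\arctan x$ for small $x\ge0$. So $W_\theta\le\theta$ nearby, by (2).

It follows that $W_\theta$ is superharmonic. By the Riesz decomposition [Ran95, §4.5], a nonnegative superharmonic function is the Green potential of its Riesz measure plus its greatest harmonic minorant. Here the measure is supported on the slits. The minorant is bounded and tends to $0$ at every nonzero point of the imaginary axis, so it vanishes. ∎

### A.2 A rational function

**Lemma A.2.** *Fix $C>1$, $\theta\in(1/C,1]$ and $\xi>0$, and let $\rho=\rho_C(\theta)$. There are $\lambda>0$, an integer $J\ge1$, a point $s_0\in(1,C)$, and a real rational function $B$ such that:*

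1. *$|B(s)|\le1$ for $\operatorname{Re}s\ge-\lambda$, and $B(s)=O(1/|s|)$ at infinity;*
2. *$|B|\le e^{-J(\theta-\xi)}$ on $[0,1]$, and $|B|\le e^{-J(1-\xi)}$ on $[C,\infty)$;*
3. *$|B(s_0)|>e^{-J(\rho+\xi)}$.*

*Proof.* Choose a small $\alpha>0$ so that $C'=\alpha+(1-\alpha)C$ satisfies $\theta C'>1$ and $\rho_{C'}(\theta)\le\rho+\xi/4$. Work in $\Omega_{C'}$, with $W=W_\theta$ and $\nu$ from Lemma A.1. Let $y_0\in(1,C')$ minimize $W$ on that interval. Choose $K>C'$ with $y_0/K\le\xi/4$, and let $P=[\alpha,1]\cup[C',2K]$.

The continuous functions
$$x\mapsto\int_{[1/j,j]}\min\{\mathcal G(x,s),j\}\,d\nu(s)$$
increase to the continuous function $W$ on the compact set $P$. By Dini's theorem, for some $j$ this integral is at least $W-\xi/4$ throughout $P$.

The restriction of $\nu$ to $[1/j,j]$ is finite. As $J\to\infty$, it is a weak limit of finite sums of atoms of mass $1/J$, placed at points $s_i$ in the compact set $(I_1\cup I_2)\cap[1/j,j]$. The truncated kernel is jointly continuous, and $\mathcal G(y_0,\cdot)$ is continuous on this set. So for some $J$,
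$$\frac1J\sum_i\mathcal G(x,s_i)\ge W(x)-\frac\xi2\quad(x\in P),\qquad \frac1J\sum_i\mathcal G(y_0,s_i)\le W(y_0)+\frac\xi4 .$$

Define
$$B_0(z)=(1+z/K)^{-J}\prod_i\frac{z-s_i}{z+s_i}.$$
Then $|B_0|\le1$ on the closed right half-plane. The first inequality above bounds $|B_0|$ by $e^{-J(\theta-\xi)}$ on $[\alpha,1]$, and by $e^{-J(1-\xi)}$ on $[C',2K]$. Beyond $2K$ we have $|B_0|\le3^{-J}\le e^{-J}$. The second inequality gives $|B_0(y_0)|\ge e^{-J(\rho+3\xi/4)}$.

Take $B(s)=B_0(\alpha+(1-\alpha)s)$, $\lambda=\alpha/(1-\alpha)$, and $s_0=(y_0-\alpha)/(1-\alpha)$. ∎

### A.3 Proof of Lemma 3.1

Apply Lemma A.2 with $\xi=\eta/3$. The function $B$ does not depend on $n$, and the constants below may depend on it. Put
$$\ell=\Big\lceil\frac{\ln n}{2J}\Big\rceil,\qquad g=B^{2\ell},\qquad Z=\int_0^\infty g,\qquad f(s)=\frac1Z\int_s^\infty g .$$
Since $g\ge0$ on $[0,\infty)$, the function $f$ decreases from $1$ to $0$.

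Property 3 holds on a fixed interval around $s_0$, so $Z=\Omega(n^{-\rho-\xi})$. Property 2 gives $\int_0^1g=O(n^{-\theta+\xi})$. Writing $g=B^{2\ell-2}B^2$, with $B^2$ integrable, also gives $\int_C^\infty g=O(n^{-1+\xi})$. Therefore
$$1-f(1)=O(n^{\rho-\theta+2\xi}),\qquad f(C)=O(n^{\rho-1+2\xi}).$$

It remains to find $w$. Laplace inversion along $\operatorname{Re}s=-\lambda$ gives, for $s>-\lambda$,
$$g(s)=\int_0^\infty\chi(t)e^{-t(s+\lambda)}\,dt,\qquad \chi(t)=\frac1{2\pi}\int_{-\infty}^\infty g(-\lambda+iy)e^{ity}\,dy .$$
The function $\chi$ is real. Closing the contour to the right shows that $\chi(0)=0$. For $\ell\ge2$,
$$|\chi'(t)|\le\frac1{2\pi}\int_{-\infty}^\infty|y|\,|B(-\lambda+iy)|^4\,dy=O(1).$$
Hence $|\chi(t)|=O(t)$, uniformly in $n$.

Integrating the formula for $g$ from $s$ to $\infty$, which Fubini's theorem permits, gives the required representation of $f$ with
$$w(t)=\frac{\chi(t)}{\lambda tZ},\qquad |w(t)|=O(n^{\rho+\xi}).$$
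For large $n$, all constants are absorbed by $n^{\eta-2\xi}$.

Finally, $g$ has $O(1)$ distinct poles, each of order $O(\log n)$. So $Z$ and $\chi(t)$ can be computed from partial fractions with $\mathrm{polylog}(n)$ operations. ∎

## B Lower Bound without Multiplicative Error

We prove Theorem 1.3(2). The number of near points may now fluctuate by much more than the claimed error, so a fixed threshold test does not suffice. We track the error of the answer instead.

Let $\rho=\rho_{c^p}(\theta)$, and assume without loss of generality that $\eta<\rho$. Suppose a data structure achieves additive error $E=n^{\rho-\eta}$.

**Labels.** Choose $C>c^p$ with $\rho_C(\theta)>\rho-\eta/2$. Choose an integer $K\ge2$ such that $\kappa=C^{1/K}$ satisfies $C/\kappa>c^p$. Call labels in $(0,\kappa]$ *near* and labels in $[C,\infty)$ *far*, and arrange (G) for this pair.

Let $z_j=\kappa^j$ for $1\le j\le K$. Let $\mu_{\rm near}$ be the uniform mixture of the point mass at $\kappa$, the measures $\mu_1^{z_j}$ for $j<K$, and their images under $s\mapsto\kappa s$. Define $\mu_{\rm far}$ in the same way from the point mass at $C$ and the measures $\mu_2^{z_j}$. With $k=n^\theta/10$, run the experiment of Section 4.1 with
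$$\mu=\frac k{n_0}\mu_{\rm near}+\Big(1-\frac k{n_0}\Big)\mu_{\rm far}.$$

**Finding a slot with little influence.** Let $L=E+1$, so that $L=o(k)$. Let $\psi(x)$ be $(x+L)/(2L)$ clipped to $[0,1]$. Let $Z$ be the number of near labels, and consider the potential $\mathbb E\,\psi(A-Z)\in[0,1]$.

Process the slots in the order $i=m,\dots,1$. At step $i$, put
$$P(s)=\mathbb E[\psi(A-Z)\mid s_i=s],\qquad \bar P=\int P\,d\mu,\qquad D_i=\int|P-\bar P|\,d\mu .$$
Let $e=\operatorname{sign}(P-\bar P)$. In the law of slot $i$, replace $\mu$ by the probability measure with density $1+\frac12(e-\int e\,d\mu)$ relative to $\mu$. This density lies in $[0,2]$, and the potential rises by $bD_i/2$.

The total rise is at most $1$, so some step has $D_i\le2/n_0$. Fix this step, and the laws of the other slots at that moment.

**Two analytic functions.** Let $Z'$ count the near labels outside slot $i$, and define
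$$H_0(s)=\mathbb E[\psi(A-Z')\mid s_i=s],\qquad G_0(s)=2L\,\mathbb E[\psi(A-Z')-\psi(A-Z'-1)\mid s_i=s].$$
Both are expectations of tests with values in $[0,1]$. Lemma 4.1 gives entire functions $H$ and $G$, bounded by $e^\epsilon$ on $\mathbb H$, that approximate them to within $\delta$.

Every other slot has a label that is near, far or $\bot$, and $\mathbb EZ'\le2k=n^\theta/5$. So for any label $s_i=s>0$, with probability $1-o(1)$ the dataset has at most $n$ points and
$$Z'\le N_r(v)\le N_{cr}(v)\le Z'+1\le n^\theta .$$
By accuracy, $A-Z'\in[-E,E+1]$ with probability at least $2/3-o(1)$. On this event the test defining $G_0$ equals $1$. Hence $G(s)\ge1/2$ for all $s>0$.

For near labels $P=H_0-G_0/(2L)$, and for far labels $P=H_0$. Set $f=2L(H-\bar P)$. Then $|f|=O(L)$ on $\mathbb H$. The bounds $D_i\le2/n_0$ and $\delta=o(1/n)$ give
$$\int|f-G|\,d\mu_{\rm near}=O(L/k),\qquad \int|f|\,d\mu_{\rm far}=O(L/n).\tag{3}$$

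**Applying harmonic measure.** Because of the two point masses, (3) implies that $f/G$ equals $1\pm o(1)$ at $z_1=\kappa$ and $o(1)$ at $z_K=C$. So for some $j<K$, its values at $z_j$ and $\kappa z_j$ differ by at least $1/(2K)$. Consider the entire function
$$V(z)=f(z)G(\kappa z)-f(\kappa z)G(z).$$
We have $|V(z_j)|\ge1/(8K)$, and $|V|=O(L)$ on $\mathbb H$.

Replacing $f$ by $f-G$ does not change $V$. By (3) and the definition of the two mixtures,
$$\int|V|\,d\mu_1^{z_j}=O(L/k),\qquad \int|V|\,d\mu_2^{z_j}=O(L/n).$$
Lemma 2.2 now gives
$$\frac1{8K}\ \le\ O(L)\,k^{-h_1(z_j)}\,n^{-h_2(z_j)}\ =\ O\big(L\,n^{-W_\theta(z_j)}\big)\ \le\ O\big(L\,n^{-\rho_C(\theta)}\big).$$
Thus $L=\Omega(n^{\rho-\eta/2})$, contradicting $L=n^{\rho-\eta}+1$. ∎

## C Extension to Robust Shuffle Protocols

We implement the sketch of Section 3 with Poisson noise, as in [GKMP20]. Let $\lambda_0=(2\sigma^2+1)/n$. For each of the $2n^2$ coordinates $j$, a user holding $x$ independently sends $\mathrm{Poisson}(\lambda_0+\Phi_j(x))$ copies of the message $j$. The means are positive because $|\Phi_j(x)|\le1/n$. The analyzer forms $S$ by subtracting $n\lambda_0$ from each message count.

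**Privacy.** If at least $n/2$ users participate, the counts are independent Poisson variables with means $b_j\ge\sigma^2$. Replacing one point changes the means to $b_j(1+y_j)$, where $|b_jy_j|\le2/n$ and $\sum_j(b_jy_j)^2\le4$.

Let $\mathcal L$ be the likelihood ratio of the new law to the old one. Take $\alpha=\epsilon\sigma^2/16\ge2$, so that $\alpha|y_j|\le1$. Then
$$\ln\mathbb E_{\rm old}[\mathcal L^\alpha]=\sum_jb_j\big((1+y_j)^\alpha-1-\alpha y_j\big)\le\alpha^2\sum_jb_jy_j^2\le\frac{4\alpha^2}{\sigma^2}.$$
By Markov's inequality,
$$\mathbb P_{\rm new}[\mathcal L>e^\epsilon]\le\exp\big(4\alpha^2/\sigma^2-(\alpha-1)\epsilon\big)\le\exp(-\epsilon^2\sigma^2/64)\le\delta .$$
The same bound holds with the two datasets exchanged, which proves $(\epsilon,\delta)$-privacy.

**Accuracy.** Given the features, $S$ equals $\sum_x\Phi(x)$ plus independent centered Poisson variables of variance at most $2\sigma^2+2$. We have $\|\Psi(q)\|_2\le n^{\rho+\eta}$ and $\|\Psi(q)\|_\infty\le n^{\rho+\eta-1}$. By Bernstein's inequality, with probability $1-\gamma/2$ the noise in the answer is
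$$O\Big(n^{\rho+\eta}\big(\sigma\sqrt{\log(2/\gamma)}+n^{-1}\log(2/\gamma)\big)\Big).$$
For $\gamma\ge2^{-n}$ this is $O(n^{\rho+\eta}\Delta)$. So Lemma 3.2 holds in (M3), which completes the proofs of Theorems 1.1 and 1.3. ∎
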